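# Beyond Pitman Efficiency: The Price of a Universal Directional A/B Test

Claude

*Autonomous unpublished manuscript*

## Abstract

A one-sided A/B test that is efficient for one treatment effect can be very inefficient for another. We determine the cost of using a single test for all effects. Take two independent i.i.d. samples of equal size from arbitrary distributions on the line, and fix the level and the power. Call a test *directional* if it keeps its level whenever the treatment is stochastically no better than the control. We ask for one directional test that succeeds on every pair of distributions on which some directional test, tailored to that pair, succeeds with $n$ observations per arm.

As $n\to\infty$, the necessary and sufficient sample size is (i) $n(\log n)^{4/7+o(1)}$ over alternatives in which the treatment is stochastically better, and (ii) of exact order $n\log n\,(\log\log\log n)^4/(\log\log n)^3$ when the distribution functions may cross. Randomized rank tests attain both rates. In case (i) the exponent becomes $2/3$ if the test must be monotone in the outcomes, so no monotone test attains the optimal rate. It becomes $1/2$ if the level is required only under no effect.

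## 1 Introduction

Revenue in business experiments is sparse and heavy tailed, and the best test depends on where the treatment acts. Wei, Nguyen, Zelditch and Chen [18] compare the t-test, the Mann–Whitney U test (MWU) and a zero-trimmed U test (ZTU). They also propose a generalized U statistic, whose kernel is left to the analyst and is required to be monotone so that the comparison has a direction. Their Theorem 1 shows that, even within a two-parameter family, the winner between ZTU and tie-adjusted MWU changes with the alternative.

A wrong choice can be expensive. Suppose the control outcome is uniform on $[0,1]$ and the treatment moves a random fraction $\epsilon$ of units to the value 2. A suitable test needs order $1/\epsilon$ observations, while MWU and ZTU need order $1/\epsilon^2$. This raises a question that pairwise efficiency comparisons cannot answer: **how close can one test come to the best directional test, for all pairs of distributions at once?**

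We answer it for a real outcome, balanced independent samples and fixed error probabilities. No moment, continuity or shift assumption is made. Let $n$ be the sample size of an oracle that tailors its test to the alternative. The optimal sample-size inflation, as $n\to\infty$, is as follows.

| Requirement on the single test | Alternatives | Inflation |
|---|---|---|
| Level under no effect only | ordered or arbitrary | $\Theta((\log n)^{1/2})$ |
| **Directional** | **stochastically ordered** | $(\log n)^{4/7+o(1)}$ |
| Directional and monotone | stochastically ordered | $(\log n)^{2/3+o(1)}$ |
| **Directional** | **arbitrary** | $\Theta\big(\log n\,(\log\log\log n)^4/(\log\log n)^3\big)$ |

The key contributions are:

1) **The exponent $4/7$** for the classical problem of testing "no better" against "better". The test uses a cubic statistic, and the lower bound covers all directional tests.

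2) **The exact order for arbitrary alternatives**, including both iterated logarithms.

3) **Two separations** over ordered alternatives. Establishing the direction of an effect costs more than detecting the effect, and requiring monotonicity costs more again.

Section 2 characterizes the oracle. Section 3 gives the tests and the main theorems. Section 4 treats covariates and repeated measurements, and Sections 5 and 6 conclude. All proofs are in the Appendix.

### 1.1 Related Works

Hodges and Lehmann [9] and Chernoff and Savage [6] bound the efficiency of a rank test relative to the t-test under shifts. Adaptive rank tests [8, 2] estimate the score function, and their efficiency theory concerns a fixed local direction. Tests of stochastic ordering have been compared through intermediate efficiency [14, 10]. Arnold et al. [1] give sequential tests of the same dominance null, with power one. These results do not give an optimal sample-size ratio that is uniform over distributions. Janssen [11] shows that an omnibus test has appreciable local power in only finitely many directions.

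The closest results are for Gaussian sequences in dimension $d$. Wei, Wainwright and Guntuboyina [19] obtain squared separation $\sqrt{\log d}$ for testing a constant mean against a monotone one. The first row of our table is a two-sample counterpart of their result and serves as a baseline. Blanchard, Carpentier and Gutzeit [3], building on [12], place the squared separation from the nonpositive orthant between $d/\log^3d$ and $d$. In our problem each coordinate is replaced by a whole curve, in which an effect can hide. This produces the exponent $4/7$ and the triple logarithm, neither of which I know from earlier work.

Several tools are borrowed. Moment matching and unbiased estimation of smooth functions of a Gaussian mean come from [15, 12, 4]. Projection of a score on the monotone cone appears in [2, 7]. Dyadic decompositions of Hellinger distance appear in [16], and in Wang and Gao's instance-optimal location estimation [17].

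### 1.2 Problem Setup and Preliminaries

We observe $N$ control outcomes with distribution function $F$ and $N$ treated outcomes with distribution function $G$, all independent. The null hypothesis is
$$\mathcal H_0:\quad F(y)\le G(y)\ \text{ for all }y .$$
It says that no nondecreasing metric improves on average. An *arbitrary alternative* is any pair outside $\mathcal H_0$. An *ordered alternative* has $F\ge G$ and $F\ne G$.

***Directional test.*** Fix $\alpha,\beta>0$ with $\alpha+\beta<1$. A possibly randomized test is *directional* if its rejection probability is at most $\alpha$ throughout $\mathcal H_0$. It *succeeds* at $(F,G)$ if its power there is at least $1-\beta$.

A test is *monotone* if its rejection probability, given the data, is nondecreasing in each treated outcome and nonincreasing in each control outcome. By quantile coupling, a monotone test with level $\alpha$ at every $F=G$ is directional.

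***Statistical efficiency.*** The *oracle sample size* $n^*(F,G)$ is the least sample size at which some directional test succeeds at $(F,G)$. That test may depend on $(F,G)$. It may use any kernel, transformation or trimming rule, provided it is calibrated to be directional.

For a class of tests and a class of alternatives, the *price* is
$$\rho(n)=\frac1n\min\{N:\text{one test of the class succeeds at every alternative of the class with }n^*\le n\}.$$

***Quantile scale.*** Let $H=(F+G)/2$. Attach an independent uniform variable $V$ to each outcome $y$, and put
$$U=H(y-)+V\{H(y)-H(y-)\}.$$
Under $H$, the variable $U$ is uniform and $y=H^{-1}(U)$ almost surely. Its distribution functions in the control and treated arms are therefore $u+D(u)$ and $u-D(u)$, where $D$ is 1-Lipschitz and $D(0)=D(1)=0$.

We have $D(H(y))=\{F(y)-G(y)\}/2$, and $D$ is linear across atoms. So $D\le0$ under the null and $D\ge0$ under ordered alternatives. Sorting by $U$ amounts to sorting by $y$ with ties broken by $V$, which needs no knowledge of $H$. Negating the outcomes and exchanging the arms replaces $D$ by $\check D(u)=D(1-u)$. We call this *reflection*.

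Constants $c,C>0$, and those implicit in $\asymp$, depend only on $\alpha,\beta$. Every $o(1)$ is uniform in $(F,G)$.

## 2 Efficiency of the Oracle

Let $h$ be the derivative of the least concave majorant of $D$, and define
$$I=\int_0^1h^2,\qquad J(D)=\sum_{i\ge1}2^i\max_{2^{-i-1}\le u\le2^{-i}}D_+(u)^2 .$$

**Lemma 1.** *For every alternative, $n^*(F,G)\asymp1/I$ and $I\asymp J(D)+J(\check D)$.*

The oracle thus uses one number from each dyadic range of quantiles, namely the largest standardized improvement in that range. Only $O(\log n)$ ranges matter. A universal test must work without knowing which ranges carry the effect, or where it lies within each.

## 3 Universal Directional Tests

### 3.1 Multiscale Thresholds

Each test below is run on the data and on their reflection, and rejects if either run does. All of them start with Algorithm 1.

> **Algorithm 1: Pilot scan and threshold selection**
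>
> 1. Let $d$ be the largest integer with $15\cdot2^d\le N$. Put $\lambda=3\cdot2^d$ and $L=\log d$.
> 2. Form disjoint folds $f=0,\dots,7$, each with an independent Poisson$(\lambda/2)$ number of outcomes from each arm. Fold 0 is the *pilot*. Accept if the data run out or the pilot has fewer than $2^{d+1}$ points.
> 3. Let $W^{(f)}(u)$ be the number of controls minus the number of treated units in fold $f$ with $U\le u$. Let $u_1<u_2<\cdots$ be the pilot points, and put $W_r=W^{(0)}(u_r)$.
> 4. *Scan:* reject if $W_r>4\sqrt{Lr}$ for some $r$.
> 5. For $\lceil3\log_2d\rceil\le j\le d$, call the ranks $2^j\le r<2^{j+1}$ *cell* $j$. For each power of two $m\le d$, cut each cell into $m$ equal consecutive blocks. Let $r_{ji}$ be the first maximizer of $W_r$ in block $i$.

The counts $W^{(f)}(u_r)$ depend only on ranks. We suppress the dependence of $r_{ji}$ on $m$.

### 3.2 Efficiency under Ordered Alternatives

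For a power of two $k\le m$, keep every $(m/k)$-th selected rank in cell $j$, starting with the first. Let $X^{(f)}_{j1},\dots,X^{(f)}_{jk}$ be the values of $2^{-j/2}W^{(f)}(u_r)$ at these ranks. With $\nabla x_i=x_{i+1}-x_i$, define
$$\hat A_j=\frac1k\sum_{i\le k}X^{(1)}_{ji},\qquad
\hat R^{f,g}_j=\sqrt k\sum_{i<k}\nabla X^{(f)}_{ji}\,\nabla X^{(g)}_{ji},$$
$$\hat B_j=\sqrt k\sum_{i<k}\nabla X^{(2)}_{ji}\,\nabla X^{(3)}_{ji}\,\big(X^{(1)}_{ji}+X^{(1)}_{j,i+1}\big).$$
The first statistic measures the level of the effect and the second its roughness. The third weights the local level by the local roughness. It responds to narrow effects, yet its mean is nonpositive throughout $\mathcal H_0$.

> **Algorithm 2: Linear and cubic test**
>
> 1. For each $(m,k)$, set $s_j=1$ if $\max_i|W_{r_{ji}}|\le2L2^{j/2}$, $\hat R_j^{4,5}\le L$ and $\hat R_j^{6,7}\le L$. Otherwise set $s_j=0$.
> 2. Reject if, for some $(m,k)$, either $\sum_j\hat A_j$ or $\sum_js_j\hat B_j$ exceeds $L^3\sqrt d$.

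**Theorem 2.** *For directional tests, ordered alternatives and all sufficiently large $n$,*
$$c\,\frac{(\log n)^{4/7}}{(\log\log n)^2}\le\rho(n)\le C(\log n)^{4/7}(\log\log n)^{10}.$$
*Algorithms 1 and 2 achieve the upper bound.*

The proof is in Appendices B.2 and C.2. To see where the exponent comes from, put a bump of standardized height $a$ and relative width $1/k$ in each of $d$ cells. Each bump contributes about $a/k$ to the linear statistic and $a^3\sqrt k$ to the cubic one. The worst width is $1/k=a^{4/3}$, where both equal $a^{7/3}$. The total $da^{7/3}$ meets the noise level $\sqrt d$ at $a=d^{-3/14}$. At that point the oracle's information is $da^2=d^{4/7}$.

### 3.3 Efficiency under Arbitrary Alternatives

When the distribution functions cross, large losses at some quantiles can mask small gains at others. We therefore estimate a function that is bounded on the negative half-line and grows quickly on the positive one. With $Z$ standard normal, put
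$$\omega=L^{3/4}/40,\qquad g(z)=\cosh(\omega\sqrt z),\qquad\psi(x)=E\,g(x+\mathrm iZ).$$
The function $g$ is entire and $\psi$ is real.

> **Algorithm 3: Hyperbolic cosine test**
>
> 1. Take the power of two $m\in[L^5,2L^5)$. Put $T_{ji}=W^{(1)}(u_{r_{ji}})/\sqrt{r_{ji}}$.
> 2. Reject if $\Psi=\sum_{j,i}\psi(\min\{T_{ji},9\sqrt L\})$ exceeds $2md$.

**Theorem 3.** *For directional tests, arbitrary alternatives and all sufficiently large $n$,*
$$\rho(n)\asymp\frac{\log n\,(\log\log\log n)^4}{(\log\log n)^3}.$$
*Algorithms 1 and 3 achieve the upper bound.*

The proof is in Appendices B.3 and C.3.

### 3.4 Efficiency of Monotone Tests and Tests of No Effect

**Theorem 4.** *The following hold for all sufficiently large $n$. In both parts $n^*$ remains the directional oracle sample size.*

*(a) For monotone directional tests and ordered alternatives,*
$$c\,\frac{(\log n)^{2/3}}{(\log\log n)^2}\le\rho(n)\le C(\log n)^{2/3}(\log\log n)^5.$$

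*(b) For tests required to have level $\alpha$ only when $F=G$, and for either class of alternatives, $\rho(n)\asymp\sqrt{\log n}$.*

The proof is in Appendices B.4 and C.4. The lower bound in (a) covers one-sided linear rank tests with nondecreasing scores, one-sided weighted Kolmogorov–Smirnov rank tests, and their unions. Since $2/3>4/7$, a test attaining Theorem 2 must sometimes become *less* likely to reject when the data move in the treatment's favor.

## 4 Covariate Adjustment and Repeated Measurement

Suppose units are i.i.d., with pre-treatment covariates $w$ and possibly vector outcomes $y$. Suppose assignment is unconfounded, with known propensity $\pi(w)\in[\eta,1-\eta]$ for some $\eta>0$. Fix in advance an index $s(y,w)$ that is nondecreasing in $y$, such as total revenue minus its pre-experiment prediction.

Retain treated units with probability $\eta/\pi(w)$ and controls with probability $\eta/(1-\pi(w))$. The retained indices are independent samples from the two potential-outcome laws of the index. If the treatment improves no outcome of any unit, these laws satisfy $\mathcal H_0$. Our upper bounds then apply, relative to the oracle for these two laws, at a further factor $O(1/\eta)$ in the number of units.

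The oracle cannot also be allowed to choose an arbitrary monotone index. For outcomes in $\mathbb R^2$, let the null be that $G(A)\le F(A)$ for every Borel upper set $A$.

**Proposition 5.** *For outcomes in $\mathbb R^2$, the price is infinite for every $n\ge\log_4(1/\alpha)$. This holds even if $G$ is known to be a positive translate of $F$ and the single test needs level $\alpha$ only when $F=G$.*

The proof is in Appendix D.

## 5 Discussion

Heavy tails and zero inflation are not the source of the price. The upper bounds hold for all distributions. The hard pairs behind Theorems 2–4 all have a uniform pooled law, and a quantile transformation turns it into any prescribed continuous law. The price comes from not knowing the shape of the effect.

Three limitations remain. Theorems 2 and 4(a) identify the power of $\log n$ but not that of $\log\log n$. The algorithms are built to establish rates, and their sample splitting and constants are unsuited to small experiments. Finally, the oracle in Section 4 sees only the chosen index, so we make no claim about optimal covariate adjustment.

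## 6 Conclusion

For a real outcome and fixed error probabilities, one rank test can replace every directional test at a cost of $o(\log n)$ in sample size. The optimal cost is $(\log n)^{4/7+o(1)}$ over stochastic improvements, and is given up to constants by Theorem 3 over all alternatives.

## Appendix A: Efficiency of the Oracle

We prove Lemma 1. Take $h$ nonincreasing on $[0,1]$. It satisfies $|h|\le1$ and $\int h=0$.

The set where $D$ lies below its concave majorant is a union of open intervals, called gaps. On each gap, $h$ is constant and equals the average of $D'$. Off the gaps, $D'=h$ almost everywhere. Hence $D'$ may be replaced by $h$ in integrals against functions of $h$. For $|x|\le1$ we have $1+x/2-x^2/2\le\sqrt{1+x}\le1+x/2-x^2/16$, so
$$1-I/2\le\int\sqrt{1\pm h}\le1-I/16.\tag{1}$$

**Sufficiency.** Compute $U$ using the pooled law of the given alternative, and let
$$\mathsf E=\prod_{l=1}^n\{1+h(U_{0l})\}\{1-h(U_{1l})\},$$
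where 0 denotes control and 1 treatment. Under any null pair, $Eh(U_0)\le Eh(U_1)$, so $E\mathsf E\le1$. Rejecting when $\mathsf E\ge1/\alpha$ is therefore directional. Under the alternative,
$$E\mathsf E^{-1/2}=\Big(\int\sqrt{1+h}\int\sqrt{1-h}\Big)^n\le e^{-nI/8}.$$
The type II error is at most $\alpha^{-1/2}e^{-nI/8}$. Since $I\le1$, we obtain $n^*\le C/I$.

**Necessity.** Define densities $f_0,g_0$ equal to 1 off the gaps. On the gaps put
$$f_0=\frac{1+D'}{1+h},\qquad g_0=\frac{1-D'}{1-h},$$
reading $0/0$ as 1. Both give each gap its Lebesgue measure. Because $D$ lies below its chord on a gap, their distribution functions satisfy $F_0(u)\le u\le G_0(u)$. Their images under $H^{-1}$ thus form a null pair.

The Hellinger affinities of $f_0$ and $g_0$ with $1+D'$ and $1-D'$ are the integrals in (1). So the two $n$-sample laws have affinity at least $1-nI$, and total variation distance at most $\sqrt{2nI}$. It follows that $2n^*I\ge(1-\alpha-\beta)^2$.

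**Dyadic form.** Integration by parts gives $I=\int hD'=\int D\,d(-h)$. By monotonicity, the mass of $d(-h)$ on $[2^{-i-1},2^{-i}]$ is at most
$$C\Big(2^i\int_{2^{-i-2}}^{2^{-i+1}}h^2\Big)^{1/2}.$$
The reflected bound holds near 1. Cauchy–Schwarz gives $I\le C\{J(D)+J(\check D)\}^{1/2}I^{1/2}$.

Conversely, $D_+(u)\le\int_0^u|h|$. Hardy's inequality yields
$$J(D)\le2\int_0^1\Big(\frac1u\int_0^u|h|\Big)^2du\le8I,$$
and likewise for $\check D$. ∎

## Appendix B: Upper Bounds

### B.1 Reduction and Pilot Estimates

For each test we find a quantity $S=S(d)$ with the following property for large $N$. One run has level at most $\alpha/2$, and it succeeds at every alternative of the relevant class with $\lambda J(D)\ge S$.

By Lemma 1, $n^*\le n$ implies $\max\{J(D),J(\check D)\}\ge c/n$. Since $\lambda\asymp N$, the two runs together have price $O(S)$, where $d\asymp\log n$ and $L\sim\log\log n$.

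Step 2 of Algorithm 1 accepts with probability $o(1)$, so we may treat the folds as independent Poisson samples. Each $W^{(f)}$ then has independent increments, mean $\lambda D(u)$ and variance $\lambda u$.

**The scan.** Represent the pilot as
$$W^{(0)}(u)=\mathsf N_0(u+D(u))-\mathsf N_1(u-D(u)),\tag{2}$$
with independent Poisson processes $\mathsf N_0,\mathsf N_1$ of rate $\lambda/2$. Let $W^\circ_r$ be the rank walk obtained from the same processes with $D=0$. It is a simple symmetric random walk. For all $r$, we have $W_r\le W_r^\circ$ if $D\le0$, and $W_r\ge W_r^\circ$ if $D\ge0$.

Hoeffding's maximal inequality on dyadic ranges bounds the null rejection probability of the scan by $(d+2)e^{-4L}+o(1)=o(1)$.

Suppose $\lambda D(u)>5\sqrt{L\lambda u}$ for some $u$. Since $D(u)\le u$, we have $\lambda u>25L$. Chebyshev's inequality, applied to $W^{(0)}(u)$ and to the number of pilot points below $u$, shows that the scan rejects with probability $1-o(1)$. From now on we may assume
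$$\lambda D(u)\le5\sqrt{L\lambda u}\quad\text{for all }u.\tag{3}$$
This also holds under the null. Define
$$\theta_{ji}=2^{-j/2}\lambda D(u_{r_{ji}}),\qquad a_j=2^{-j/2}\lambda\max_{u_{2^j}\le u\le u_{2^{j+1}}}D_+(u).$$

**Lemma 6.** *Under (3), with probability $1-o(1)$ the following hold for all cells and all $m$.*

1. *$|\lambda u_r-r|\le r^{2/3}$ for $d^3\le r\le2^{d+1}$.*
2. *$a_j-L/\sqrt m\le\max_i(\theta_{ji})_+\le a_j\le8\sqrt L$.*
3. *$|2^{-j/2}W_{r_{ji}}-\theta_{ji}|\le L$ for all $i$.*
4. *$\sum_ja_j^2\ge\lambda J(D)/2-CL^2$.*

*Proof.* The pooled pilot is a Poisson process of rate $\lambda$, which we may extend beyond 1. So part 1 fails at a given $r$ with probability at most $2e^{-cr^{1/3}}$. The sum over $r\ge d^3$ is $o(1)$.

Consider a block $[b,b+\Delta)$, where $\Delta=2^j/m\ge d^2$. Since $r^{2/3}\le2\Delta$ for $r\le2^{j+1}$, part 1 places $[u_b,u_{b+\Delta}]$ inside the deterministic interval $[b-2\Delta,b+3\Delta]/\lambda$. On this interval the martingale $W^{(0)}-\lambda D$ has jumps bounded by 1 and variance at most $5\Delta$. By Bernstein's maximal inequality, its oscillation exceeds $L\sqrt\Delta$ with probability at most $2e^{-cL^2}$. There are $O(d^2)$ blocks, so a union bound applies.

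Because $r_{ji}$ maximizes the pilot walk in its block, this gives the first inequality in part 2. The second is immediate, and the third follows from (3). The same maximal inequality on $[0,3\cdot2^j/\lambda]$ gives part 3.

If $d-i\ge\lceil3\log_2d\rceil$, the interval $[2^{-i-1},2^{-i}]$ is covered by cells $d-i$ and $d-i+1$. Its term in $\lambda J(D)$ is then at most $a_{d-i}^2+a_{d-i+1}^2$. Each remaining term is at most $\min\{25L,\lambda2^{-i}\}$, and these sum to $O(L^2)$. ∎

**Variance bounds.** Condition on such a pilot and fix $(m,k)$. Write $\vartheta_{ji}=EX^{(1)}_{ji}$, so that the $\vartheta_{ji}$ form a subgrid of the $\theta_{ji}$.

Within a fold, the increments $\nabla X_{ji}$ are independent and have variance at most $6/k$. Also $0\le\operatorname{Cov}(X_{j1},X_{j'1})\le3\cdot2^{-|j-j'|/2}$. Summation by parts gives, for fixed weights,
$$\operatorname{Var}\Big(\sum_{j,i}w_{ji}X_{ji}\Big)\le C\sum_j\Big[\Big(\sum_iw_{ji}\Big)^2+\frac1k\sum_{i<k}\Big(\sum_{l>i}w_{jl}\Big)^2\Big].\tag{4}$$

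The means of $\hat A_j,\hat R_j,\hat B_j$ are
$$A_j=\frac1k\sum_i\vartheta_{ji},\qquad R_j=\sqrt k\sum_{i<k}(\nabla\vartheta_{ji})^2,\qquad B_j=\sqrt k\sum_{i<k}(\nabla\vartheta_{ji})^2(\vartheta_{ji}+\vartheta_{j,i+1}).$$
The products $q_{ji}=\sqrt k\,\nabla X^{(2)}_{ji}\nabla X^{(3)}_{ji}$ are independent, and
$$\operatorname{Var}\hat R_j=\sum_i\operatorname{Var}q_{ji}\le C(1+R_j/\sqrt k).\tag{5}$$

### B.2 Ordered Alternatives

**Fluctuations.** If $R_j\ge2L$, then by (5) each of the two roughness checks in Algorithm 2 is passed with probability at most $C/R_j$. The checks are independent, so in all cases $E(s_jR_j^2)\le CL^2$ and hence $E(s_jR_j)\le CL$. By Lemma 6(3), $s_j=1$ also implies $|\vartheta_{ji}|\le3L$ for all $i$.

Condition on the $s_j$. Given folds 2 and 3, the sum $\sum_js_j\hat B_j$ is linear in fold 1, with weights $w_{ji}=s_j(q_{j,i-1}+q_{ji})$, where $q_{j0}=q_{jk}=0$. By (5), each partial sum of weights in (4) has second moment at most $Cs_j(1+R_j^2)$.

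The conditional mean given folds 2 and 3 is $\sum_{j,i}s_jq_{ji}(\vartheta_{ji}+\vartheta_{j,i+1})$. Its variance is at most $CL^2\sum_js_j(1+R_j)$. Averaging over the $s_j$ gives
$$E\Big\{\sum_js_j(\hat B_j-B_j)\Big\}^2\le CdL^3.$$
By (4), also $\operatorname{Var}\sum_j\hat A_j\le Cd$.

There are $O(L^2)$ pairs $(m,k)$. By Chebyshev's inequality, with probability $1-O(1/L)$ all the errors $\sum_j(\hat A_j-A_j)$ and $\sum_js_j(\hat B_j-B_j)$ are at most $L^3\sqrt d$ in absolute value. Under the null, $A_j\le0$ and $B_j\le0$, so the level is $o(1)$.

**Power.** Let $D\ge0$ and $\lambda J(D)\ge d^{4/7}L^{10}$. Cells with $a_j<d^{-3/14}$ contribute at most $d^{4/7}$ to $\sum a_j^2$. The other cells fall into $O(L)$ dyadic classes. So for some $a\in[d^{-3/14},8\sqrt L]$, at least $cd^{4/7}L^9/a^2$ cells have $a_j\in[a,2a]$.

Choose the power of two $m\in[4L^2/a^2,8L^2/a^2)$. For large $d$ it satisfies $1\le m\le d$. In each of these cells, all $\theta_{ji}$ lie in $[0,2a]$ and one is at least $a/2$. We claim that for some $k\le m$,
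$$A_j\ge ca^{7/3}L^{-4},\qquad\text{or}\qquad R_j\le1\ \text{ and }\ B_j\ge ca^{7/3}L^{-4}.\tag{6}$$

Suppose first that $R_j>1$ for some $k$. Nonnegativity gives $\sum_i(\nabla\vartheta_{ji})^2\le4akA_j$. Hence
$$A_j\ge\frac1{4am^{3/2}}\ge\frac{ca^2}{L^3},$$
which implies (6).

Suppose instead that $R_j\le1$ for every $k$. Round the index of the largest $\theta_{ji}$ down to each subgrid $k=1,2,4,\dots,m$. This writes that value as $\theta_{j1}$ plus at most one increment from each subgrid. One of these $O(L)$ terms is at least $a'=ca/L$, and $a'\le1$.

If that term is $\theta_{j1}$, then (6) holds with $k=1$. If it is an increment of subgrid $k$, then $A_j\ge a'/k$ and $B_j\ge\sqrt k\,a'^3$. Therefore
$$\max\{A_j,B_j\}\ge A_j^{1/3}B_j^{2/3}\ge a'^{7/3},$$
and (6) follows.

A fraction $c/L$ of these cells share the same $k$ and the same case of (6). In the second case, each of them has $s_j=1$ with probability $1-O(L^{-2})$, by (5) and Lemma 6. So at least half are retained with probability $1-o(1)$. All other cells contribute nonnegatively. Thus $\sum_jA_j$ or $\sum_js_jB_j$ is at least
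$$cd^{4/7}L^4a^{1/3}\ge cL^4\sqrt d .$$
This exceeds $2L^3\sqrt d$ for large $d$, so the power is $1-o(1)$. ∎

### B.3 Arbitrary Alternatives

We have $|g(x+\mathrm iy)|\le\exp(\omega\sqrt{x_+}+\omega\sqrt{|y|})$. Young's inequality gives $\omega\sqrt{|y|}\le y^2/4+\omega^{4/3}$. Gaussian integration by parts gives $\psi'(x)=-\mathrm iE\{Zg(x+\mathrm iZ)\}$. Together these yield
$$|\psi(x)|+|\psi'(x)|\le C\exp(\omega\sqrt{x_+}+\omega^{4/3}).$$
So $\bar\psi(x)=\psi(\min\{x,9\sqrt L\})$ has supremum norm and Lipschitz constant at most $Cd^{1/10}$.

**Mean.** For an independent standard normal $Z'$, the law of $Z'+\mathrm iZ$ is rotation invariant. The mean value property gives $E\psi(t+Z')=g(t)$. For $t\le8\sqrt L$, replacing $\psi$ by $\bar\psi$ changes this expectation by at most
$$Cd^{1/8}E\big(e^{Z^2/4};\,Z>\sqrt L\big)\le Cd^{-1/8}.$$

The mean of $T_{ji}$ is $t_{ji}=\theta_{ji}(2^j/r_{ji})^{1/2}\le8\sqrt L$. A sum of independent centered variables $\xi_l$ with total variance 1 is within Wasserstein distance $C\sum E|\xi_l|^3$ of $Z$ [5]. Apply this after splitting $W^{(1)}(u)$ into $\lfloor\lambda u\rfloor$ i.i.d. Poisson differences. With Lemma 6(1), it shows that $T_{ji}$ is within Wasserstein distance $C/d$ of $t_{ji}+Z$. Hence
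$$E\Psi=\sum_{j,i}g(t_{ji})+o(md).$$

**Variance.** The Poisson Poincaré inequality [13] bounds the variance of a functional by the expected squared effect of adding one point, integrated against the intensity. A point at $u$ changes $T_{ji}$ by at most $2^{-j/2}$, and only if $\lambda u\le3\cdot2^j$. It therefore changes $\Psi$ by at most $Cmd^{1/10}\min\{1,(\lambda u)^{-1/2}\}$. Integration gives
$$\operatorname{Var}\Psi\le Cm^2d^{6/5}=o(m^2d^2).$$

**Level and power.** Under the null every $t_{ji}\le0$, so $g(t_{ji})\le1$ and the level is $o(1)$.

Put $\varepsilon=400^2(\log L)^2L^{-3/2}$, so that $g(\varepsilon)\ge L^{10}/2$. If $\lambda J(D)\ge21d\varepsilon^2$, then $\sum a_j^2\ge10d\varepsilon^2$. Since $a_j^2\le64L$, at least $d/L^4$ cells have $a_j\ge3\varepsilon$. By Lemma 6(2), each contains an index with $t_{ji}\ge\varepsilon$. As $g\ge-1$ on the real line,
$$E\Psi\ge dL^6/2-(1+o(1))md\ge3md .$$
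The power is $1-o(1)$, and $S\asymp d(\log L)^4/L^3$. ∎

### B.4 Monotone Tests and Tests of No Effect

**Theorem 4(a).** This test uses only the pilot, on which we no longer condition. Let
$$M_m(W)=\frac1m\sum_{j,i}2^{-j/2}\max_{r\in\text{block }(j,i)}W_r.$$
Reject if the scan rejects, or if $M_m(W)>EM_m(W^\circ)+L\sqrt d$ for some $m$. The test is monotone, because every $W_r$ is.

Changing step $s$ of $W^\circ$ changes $M_m$ by at most $Cs^{-1/2}$. The Efron–Stein inequality gives $\operatorname{Var}M_m(W^\circ)\le Cd$. So with probability $1-o(1)$, every $M_m(W^\circ)$ is within $L\sqrt d$ of its mean. Under the null $W\le W^\circ$, and the level is $o(1)$.

Now let $D\ge0$, so that $W\ge W^\circ$. For $r$ in a block $[b,b+\Delta)$, we have $0\le\lambda D(u_r)\le8\sqrt{L2^j}\le\Delta$. Apply Lemma 6(1) to both walks. For ranks in the block, all arguments of $\mathsf N_0,\mathsf N_1$ in (2) then lie in $[b-3\Delta,b+4\Delta]/\lambda$.

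As in Lemma 6, with probability $1-o(1)$ both centered Poisson processes oscillate by at most $L\sqrt\Delta/2$ on every such interval. Thus $W_r-W^\circ_{r'}\ge\lambda D(u_r)-L\sqrt\Delta$ whenever $r,r'$ share a block. By Lemma 6(2),
$$M_m(W)-M_m(W^\circ)\ge\frac1m\sum_j(a_j-2L/\sqrt m)_+ .$$

Suppose $\lambda J(D)\ge d^{2/3}L^5$. As in B.2, for some $a\in[d^{-1/6},8\sqrt L]$ at least $cd^{2/3}L^4/a^2$ cells have $a_j\in[a,2a]$. Take $m\in[16L^2/a^2,32L^2/a^2)$. The difference above is at least $cd^{2/3}L^2a\ge cL^2\sqrt d$, so the power is $1-o(1)$.

**Theorem 4(b).** Condition on the pilot again, take $m\in(d/2,d]$, and let
$$Q=\sum_jX^{(2)}_{j1}X^{(3)}_{j1}+\sum_{k=2,4,\dots,m}k^{-1/4}\sum_j\hat R_j^{2,3}.$$
Its mean $\mu$ is zero when $F=G$. The rounding argument of B.2 and Cauchy–Schwarz give
$$\mu\ge c\sum_j\max_i\theta_{ji}^2\ge c\lambda J(D)-CL^2.$$

The covariance matrix of $(X_{j1})_j$ has bounded operator norm, so the first sum has variance at most $C(d+\mu)$. By (5), the term with index $k$ has standard deviation at most $Ck^{-1/4}\sqrt{d+\mu}$. Hence $\operatorname{Var}Q\le C(d+\mu)$.

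Reject if the scan rejects or $Q>C_1\sqrt d$, with $C_1$ large. Chebyshev's inequality gives the required level and power with $S=C_2\sqrt d$. ∎

## Appendix C: Lower Bounds

### C.1 Reduction to Two Priors

In this appendix put $\lambda=4N$, $d=\lfloor\frac12\log_2N\rfloor$, $L=\log d$ and $\kappa=\lceil5L\rceil$. Give the test a Poisson$(2N)$ sample from each arm. It uses the first $N$ outcomes of each and accepts if there are too few. This changes its power by $o(1)$ and preserves its level and monotonicity.

For $m\ge2$ and $\theta\in\mathbb R^m$, let $f_\theta$ be the piecewise linear function on $[0,1]$ that vanishes at the endpoints and takes the values $\theta_i$ at $m$ equally spaced points from $1/3$ to $2/3$. Define
$$\langle\theta,\eta\rangle=\int f_\theta'f_\eta'=3\theta_1\eta_1+3\theta_m\eta_m+3(m-1)\sum_{i<m}\nabla\theta_i\nabla\eta_i,$$
with associated norm $\|\theta\|$. Given $\theta^1,\dots,\theta^d$, set
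$$D(u)=(2^{j+1}\lambda)^{-1/2}f_{\theta^j}(2^{j+1}u-1)\quad\text{on }[2^{-j-1},2^{-j}],$$
and $D=0$ elsewhere. We always have $m\le d$ and $\|\theta^j\|_\infty\le d$. So $|D'|=o(1)$, and $F=u+D$ and $G=u-D$ are distribution functions on $[0,1]$. Moreover,
$$\lambda J(D)=\tfrac12\sum_j(\max_i\theta^j_i)_+^2.$$

The data in different intervals are independent. Let $\Lambda_\theta$ be the likelihood ratio in one interval relative to $D=0$. The Poisson product formula gives $E_0\Lambda_\theta\Lambda_\eta=e^{\langle\theta,\eta\rangle}$. For a compactly supported signed measure $\tau$, it follows that
$$\|\tau\|_*^2:=E_0\Big(\int\Lambda_\theta\,d\tau\Big)^2=\sum_{l\ge0}\frac1{l!}\Big\|\int\theta^{\otimes l}d\tau\Big\|^2 .$$

Suppose $\tau$ annihilates all polynomials of degree at most $\kappa$. Suppose also that it is a signed mixture, of total absolute weight $v$, of probability measures $\pi$ with $\iint e^{2\langle\theta,\eta\rangle}d\pi\,d\pi\le B^2$. The triangle inequality, applied to the terms $l>\kappa$, gives
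$$\|\tau\|_*\le vB\,2^{-\kappa/2}.\tag{7}$$

We draw the $\theta^j$ independently from a prior $\nu_0$ on $(-\infty,0]^m$, or from a prior $\nu_1$. Assume that:

- $\nu_1(\max_i\theta_i\ge\varepsilon)\ge p$, with $pd\to\infty$;
- the two resulting laws of the data are within total variation $(1-\alpha-\beta)/2$.

With probability $1-o(1)$ under the second prior, $\lambda J(D)\ge pd\varepsilon^2/4$. Lemma 1 then gives $n^*\le CN/(pd\varepsilon^2)$. A test with level $\alpha$ on the support of the first prior has average power bounded below $1-\beta$ under the second. So it cannot succeed at all these pairs.

Take $N$ to be a small constant times $npd\varepsilon^2$. A test on fewer observations is also a test on $N$ observations, so
$$\rho(n)\ge c\,pd\varepsilon^2,\qquad d\asymp\log n.\tag{8}$$
If $\nu_1$ is supported on $[0,\infty)^m$, this bound holds for ordered alternatives.

Below, $e_i$ denotes a coordinate vector, and $\Gamma$ is the uniform law on the spikes $\varepsilon e_1,\dots,\varepsilon e_m$.

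### C.2 Ordered Alternatives

The idea is that a single spike is the derivative, at density zero, of a field of random spikes. That derivative is a signed mixture of dense fields, and a dense field can be lowered into the null at little cost.

Take $m=\lceil d^{2/7}L^{4/3}\rceil$ and $\varepsilon=m^{-3/4}$. Let $b$ have independent Bernoulli$(r)$ coordinates. Write $\Pi_r$ for the law of $\varepsilon b$ and $\Pi_r^-$ for the law of $\varepsilon(b-\mathbf1)$.

**Dense fields.** For independent copies $b,b'$, the variables $\xi_i=\nabla b_i\nabla b_i'$ are centered and bounded by 1. Those with even index are independent, as are those with odd index. Cauchy–Schwarz and Hoeffding's lemma give $Ee^{s\sum\xi_i}\le e^{s^2m}$. Therefore, uniformly in $r\in[0,1]$,
$$\iint e^{2\langle\theta,\eta\rangle}d\Pi_r\,d\Pi_r\le\exp(12\varepsilon^2+36m^3\varepsilon^4)\le C.\tag{9}$$
The same integral is bounded for $\delta_0$ and for $\Gamma$, since $\|\varepsilon e_i\|^2\le6m\varepsilon^2$.

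On the support of $\Pi_r$, both $x=\langle\theta,\varepsilon\mathbf1\rangle$ and $y=\langle\eta,\varepsilon\mathbf1\rangle$ lie in $[0,6\varepsilon^2]$. Hence
$$\|\Pi_r-\Pi_r^-\|_*^2=\iint e^{\langle\theta,\eta\rangle}\big(1-e^{-x}-e^{-y}+e^{-x-y+6\varepsilon^2}\big)d\Pi_r\,d\Pi_r\le C\varepsilon^2.\tag{10}$$

**Moment matching.** Markov's polynomial inequality states that $|q'(0)|\le2\kappa^2\max_{[0,1]}|q|$ when $\deg q\le\kappa$. By Hahn–Banach and Riesz representation, there is a signed measure $\sigma=\sigma_+-\sigma_-$ on $[0,1]$, of total variation at most $2\kappa^2$, with $\int q\,d\sigma=q'(0)$ for all such $q$. Its two parts have equal mass.

If $P$ is a polynomial on $\mathbb R^m$ of degree at most $\kappa$, then $r\mapsto\int P\,d\Pi_r$ has degree at most $\kappa$. Its derivative at zero is $\sum_i\{P(\varepsilon e_i)-P(0)\}$. So
$$\tau=\Gamma-\delta_0-\frac1m\int\Pi_r\,d\sigma(r)$$
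annihilates these polynomials. By (7) and (9), $\|\tau\|_*\le C/d$.

**The priors.** Put $w=\sigma_+([0,1])/(4m)=o(1)$, and define
$$\nu_1=\tfrac14\Gamma+\frac1{4m}\int\Pi_r\,d\sigma_-+(\tfrac34-w)\delta_0,\qquad
\nu_0=\frac1{4m}\int\Pi_r^-\,d\sigma_++(1-w)\delta_0 .$$
These are probability measures on $[0,\infty)^m$ and $(-\infty,0]^m$ respectively, and
$$\nu_1-\nu_0=\tfrac14\tau+\frac1{4m}\int(\Pi_r-\Pi_r^-)\,d\sigma_+ .$$

Since $\int\Lambda_\theta\,d\nu_0\ge1/2$, the $\chi^2$ divergence between the two mixtures in one interval is, by (10), at most
$$2\|\nu_1-\nu_0\|_*^2\le Cd^{-2}+CL^4m^{-7/2}=o(1/d).$$
The total variation distance between the product laws tends to zero. Now (8) applies with $p=1/4$ and $d\varepsilon^2\asymp d^{4/7}L^{-2}$. This completes Theorem 2. ∎

### C.3 Arbitrary Alternatives

Set
$$m=\lceil\sqrt\kappa\rceil,\qquad M=\frac{\sqrt\kappa}{30},\qquad y=\frac{\sqrt M\log\kappa}{8\kappa},\qquad\varepsilon=\frac{y^2}4,$$
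and let $\mathcal K=\{\theta\in(-\infty,0]^m:\|\theta\|^2\le\kappa/8\}$.

**Lemma 7.** *For large $\kappa$, every real polynomial $P$ of degree at most $\kappa$ with $|P|\le1$ on $\mathcal K$ satisfies $|\int P\,d\Gamma|\le2$.*

*Proof.* Let $z\in\mathbb C^m$ with $\|z\|_\infty\le2\varepsilon$. Put
$$x_i=-\frac{\operatorname{Im}z_i}{2y},\qquad b_i=y^2-x_i^2-\operatorname{Re}z_i .$$
Then $|x_i|\le y/4$ and $0\le b_i\le2y^2$. The curve
$$\theta_i(s)=-b_i-(x_i+s)^2$$
passes through $z$ at $s=\mathrm iy$.

For real $|s|\le\sqrt M$, we have $-4M\le\theta_i(s)\le0$ and $|\nabla\theta_i(s)|\le6y\sqrt M$. Thus
$$\|\theta(s)\|^2\le96M^2+108m^2y^2M=(96+o(1))M^2\le\kappa/8,$$
and $\theta(s)\in\mathcal K$.

Bernstein's growth inequality states that a polynomial of degree $l$, bounded by 1 on $[-1,1]$, has modulus at most $(t+\sqrt{1+t^2})^l\le e^{lt}$ at $\mathrm it$, for $t\ge0$. Applying it to $P(\theta(s))$ after rescaling gives
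$$|P(z)|\le e^{2\kappa y/\sqrt M}=\kappa^{1/4}\le\sqrt m .$$

Let $p_{il}$ be the coefficient of the monomial $z_i^l$, for $l\ge1$. Parseval's identity on the torus $|z_i|=2\varepsilon$ gives $\sum_{i,l}p_{il}^2(2\varepsilon)^{2l}\le m$. By Cauchy–Schwarz,
$$\Big|\int P\,d\Gamma-P(0)\Big|=\frac1m\Big|\sum_{i,l}p_{il}\varepsilon^l\Big|\le\frac1m\sqrt m\,\Big(m\sum_{l\ge1}4^{-l}\Big)^{1/2}\le1 .$$
Since $0\in\mathcal K$, the lemma follows. ∎

By Hahn–Banach and Riesz representation, there is a signed measure $\sigma$ on $\mathcal K$, of total variation at most 2, with the same moments as $\Gamma$ up to degree $\kappa$. In particular $\sigma(\mathcal K)=1$. Define the probability measures
$$\nu_0=\frac{\sigma_+}{\sigma_+(\mathcal K)},\qquad\nu_1=\frac{\Gamma+\sigma_-}{\sigma_+(\mathcal K)}.$$

Their moments agree up to degree $\kappa$, and both are supported on $\|\theta\|^2\le\kappa/8$. By (7),
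$$\|\nu_1-\nu_0\|_*\le2e^{\kappa/8}2^{-\kappa/2}=o(1/d).$$
The total variation distance between the product laws tends to zero. Now (8) applies with $p=1/2$ and $\varepsilon^2\asymp(\log L)^4/L^3$. This completes Theorem 3. ∎

### C.4 Monotone Tests and Tests of No Effect

**Theorem 4(a).** Let $q=\lceil d^{1/3}\rceil$, $m=2q+1$ and $\varepsilon^2=1/(qL^2)$. The vectors $e_2,e_4,\dots,e_{2q}$ give triangular hats with disjoint interiors. Independently give each of the $qd$ hats height $\varepsilon$ with probability $1/q$, and height 0 otherwise. This prior is nonnegative and has $p\ge1/2$. We show that a monotone directional test has average power at most $\alpha+o(1)$ under it.

Consider one hat, and let $\pm t$ be the slopes of $D$ when its height is $\varepsilon$. The number $v$ of observations in its support is Poisson. Its mean $\bar v$ satisfies $\bar v\ge c\sqrt N/m$ and $\bar vt^2=12/L^2$. So $vt^2\le24/L^2$, except with probability at most $1/\bar v$.

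Condition on everything except which half of the hat contains each of these observations, keeping its arm and its offset within the half. The law of the conditioning variables does not depend on the height.

Put $\xi_l=1$ for a control in the left half or a treated unit in the right half, and $\xi_l=-1$ otherwise. The test's rejection probability $\phi$ is nondecreasing in each $\xi_l$. At slope $s$, the signs are independent with mean $s$. Their likelihood ratio relative to slope 0 is
$$\ell_s(x)=(1-s^2)^{v/2}e^{x\operatorname{artanh}s},\qquad x=\sum_l\xi_l .$$

Replacing the random height by the fixed height $4\varepsilon/q$ changes the conditional power by $E_0\{\phi\,\zeta(x)\}$, where
$$\zeta=\ell_{4t/q}-(1-1/q)-\ell_t/q,\qquad E_0\zeta=0 .$$
On $|x|\le1/(4t)$, both likelihood ratios lie in $[0.7,1.4]$ for large $N$. Differentiation then shows that $\zeta$ is increasing there.

Let $\tilde\zeta$ be $\zeta$ with its argument clipped to that interval. By Hoeffding's inequality, $x$ leaves the interval with probability at most $2e^{-cL^2}$. Since $E_0\ell_s^2\le2$ for $0\le s\le t$, Cauchy–Schwarz gives $E_0|\zeta-\tilde\zeta|\le Ce^{-cL^2}$.

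Nondecreasing functions of independent variables are nonnegatively correlated (Harris's inequality). So $E_0(\phi\tilde\zeta)\ge E_0\phi\,E_0\tilde\zeta$, and therefore $E_0(\phi\zeta)\ge-Ce^{-cL^2}$.

Replacing all $qd$ hats in turn lowers the average power by at most $o(1)$. By monotonicity, raising every $\theta^j$ further to $(4\varepsilon/q)\mathbf1$ cannot lower it. The resulting law has $\chi^2$ divergence $\exp(96d\varepsilon^2/q^2)-1=o(1)$ from the null law $D=0$. The original average power is therefore at most $\alpha+o(1)$. The argument for (8) gives $\rho(n)\ge cd^{2/3}/L^2$.

**Theorem 4(b).** Take $m=2$, $\varepsilon=1$, $\nu_0=\delta_0$ and $\nu_1=(1-p)\delta_0+p\delta_{\mathbf1}$, with $p=c/\sqrt d$. The null pair has $F=G$. The $\chi^2$ divergence per interval is $p^2(e^6-1)$. For small $c$, (8) gives $\rho(n)\ge c'\sqrt d$ over ordered alternatives, and hence over arbitrary ones. ∎

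## Appendix D: Repeated Measurements

We prove Proposition 5. Draw $\xi_1,\dots,\xi_K$ independently and uniformly from $[0,1/2]$. Let $F$ be uniform on the points $(i+\xi_i,\,-i+\xi_i)$, and let $G$ be its translate by $(\delta,\delta)$, with $\delta>0$.

The upper set $A$ generated by the support of $G$ contains no support point of $F$. Consider the test that rejects when all treated outcomes and no control outcomes lie in $A$. Its null rejection probability is at most $4^{-n}$, and its power at $(F,G)$ is one. So $n^*\le\lceil\log_4(1/\alpha)\rceil$.

Fix any $N$, and let $\bar F,\bar G$ be the averages of $F,G$ over the $\xi_i$. An index $i$ is sampled twice with probability at most $2N^2/K$. The averaged law of the data is therefore within total variation $2N^2/K$ of $\bar F^{\otimes N}\otimes\bar G^{\otimes N}$. Also, $\bar F$ and $\bar G$ are within total variation $2\delta$.

A test with level $\alpha$ at $(\bar F,\bar F)$ thus has average power at most $\alpha+2N^2/K+2N\delta$. This is below $1-\beta$ for large $K$ and small $\delta$, so no finite $N$ suffices. ∎
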